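# Rank √N Is as Hard as General Position Effects in Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment selection and positioning under the Multinomial Logit (MNL) model with $N$ products, $K$ positions and $T$ customers, when the matrix of product–position attractions has rank $d$. Counting parameters suggests a regret of $\sqrt{dNT}$. This rate is correct when the position factors are known, and we show that it fails when they are not. For $K\le N/2$ and long enough horizons, every policy has worst-case regret $\tilde\Omega(\min\{d,\sqrt N\}\sqrt{KT})$. Thus rank $\sqrt N$ is already as hard as an unrestricted matrix, and ignorance of the position factors can cost a factor $\tilde\Omega(K^{1/4})$.

When $N=O(K)$, we show that the bound is tight for identifying a good display: revenue loss $\varepsilon$ requires $\tilde\Theta(N\min\{d^2,K\}/\varepsilon^2)$ customers. The lower bound hides a matching in a random Gram matrix. Its main tool is an information-percolation inequality that holds under adaptive sampling.

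## 1. Introduction

Under the MNL model, each offered product has an attraction that determines how often it is bought. On a digital platform this attraction also depends on where the product is shown. The platform must therefore learn an $N\times K$ matrix while deciding what to display.

Chen, Dai, Lyu and Zhou (2026), henceforth CDLZ, analyze the two extreme forms of this matrix. For multiplicative attractions $v_i\theta_k$ with known position effects $\theta_k$, they obtain regret $\tilde O(\sqrt{NT})$. For a general matrix they obtain $\tilde\Theta(\sqrt{KNT})$. They relate the difference to the number of parameters, $N+K$ against $NK$, and ask whether the first rate survives when the position effects are unknown.

Their hotel data suggest an intermediate model, since different classes of hotels have different position profiles. If each product mixes $d$ profiles, the matrix has rank at most $d$ and about $d(N+K)$ parameters. One might expect regret $\sqrt{dNT}$, improving on the general model whenever $d\ll K$, and expect the profiles to be learnable at little extra cost. We show that both expectations are false.

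### 1.1 Our Contributions

**A lower bound beyond parameter counting.** Theorem 1 gives regret $\tilde\Omega(\min\{d,\sqrt N\}\sqrt{KT})$, even with unit revenues and nonnegative factors. At $K=N/2$, a class with $O(N^{3/2})$ parameters is as hard as the class of all matrices, which has $N^2/2$. To our knowledge, the best earlier bound for rank $d$ is $\Omega(\sqrt{dNT})$, obtained by applying Theorem 3 of CDLZ to $d$ positions.

**A matching bound for identification.** Theorem 2 finds a display with expected revenue loss $\tilde O(d\sqrt{N/T})$. It allows arbitrary revenues and needs no incoherence or conditioning assumption.

**A polynomial price for unknown position effects.** With known position factors, Theorem 3 gives regret $\tilde O(\sqrt{dNT})$. So the multi-factor version of the question of CDLZ has a negative answer.

**Table 1.** Rates up to logarithmic factors for $2K\le N=O(K)$, large $T$ and $d\le K$.

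| Model | Regret | Identification error |
|---|---|---|
| General (CDLZ) | $\sqrt{KNT}$ | at most $\sqrt{KN/T}$ |
| Rank $d$, known position factors | $\sqrt{dNT}$ | at most $\sqrt{dN/T}$ |
| Rank $d\le\sqrt N$, unknown factors | **at least $d\sqrt{NT}$** | **$d\sqrt{N/T}$** |
| Rank $d\ge\sqrt N$, unknown factors | **$\sqrt{KNT}$** | **$\sqrt{KN/T}$** |

### 1.2 Related Literature

**Position-aware MNL bandits.** Grant and Leslie (2023), Luo et al. (2025) and CDLZ study multiplicative effects. With known position factors, our model is a linear MNL bandit with assignment constraints; see Han et al. (2025) for sharp bounds under a logit-linear specification. Theorem 3 is a benchmark built from standard parts: the epochs of Agrawal et al. (2019) and elimination with optimal designs (Lattimore and Szepesvári 2020).

**Low-rank bandits and matchings.** Tang et al. (2026) and Duan et al. (2025) estimate low-rank matrices from matchings, and the former also give bandit algorithms. The lower bound of Lu et al. (2021) concerns actions in a Frobenius ball and comes from an embedded linear bandit. Our instances resemble database alignment (Dai et al. 2019), except that only noisy inner products of the hidden vectors are observed.

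**Information percolation.** Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) bound posterior correlations by connection probabilities in a fixed observation graph. We need a bound for a graph chosen adaptively. Our proof uses the Poincaré inequality of Eldan et al. (2022), which strengthens that of Bauerschmidt and Bodineau (2019). Iterating a Poincaré inequality on centered polynomials is a known device (Adamczak and Wolff 2015, Liu and Li 2022). So is following a measure through linear tilts (Chen and Eldan 2022).

### 1.3 Notations and Organization

We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote absolute constants, and tildes hide logarithmic factors in $N$ and $T$. Section 2 gives the model, Section 3 the lower bound, and Section 4 the algorithms. All proofs are in the Supplementary Materials.

## 2. Problem Formulation

Let $N\ge2$ and $K\le N$. A *display* is a set $a\subseteq\mathcal E:=[N]\times[K]$ in which no product or position repeats. It is *full* if $|a|=K$. Pair $e=(i,k)$ has attraction $\alpha_e\in[0,1]$, and product $i$ has known revenue $r_i\in[0,1]$. Put $V(a,\alpha)=\sum_{e\in a}\alpha_e$.

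A customer shown $a$ buys $e\in a$ with probability $\alpha_e/(1+V(a,\alpha))$ and otherwise buys nothing. The expected revenue is
$$R(a,\alpha)=\frac{\sum_{(i,k)\in a}r_i\alpha_{ik}}{1+V(a,\alpha)},\qquad R^\star=\max_aR(a,\alpha).$$
We omit $\alpha$ when it is the true matrix. For any two attraction matrices, direct calculation gives
$$R(a,\beta)-R(a,\alpha)=\frac{\sum_{(i,k)\in a}(r_i-R(a,\alpha))(\beta_{ik}-\alpha_{ik})}{1+V(a,\beta)}.\tag{1}$$

### 2.1 Factor Position Effects Model

In the *$d$-factor model*, $\alpha_{ik}=\langle v_i,\theta_k\rangle$ with $v_i,\theta_k\in\mathbb R^d$. The $v_i$ are unknown, and so are the $\theta_k$ unless stated otherwise. The case $d=1$ is the multiplicative model. The general model is the case $d=K$ with the $\theta_k$ equal to the standard basis vectors.

### 2.2 Performance Measures

A policy adaptively shows displays $a_1,\dots,a_T$ and then recommends a display $\hat a$. Its regret and identification error are
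$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big(R^\star-R(a_t)\big),\qquad \mathrm{Err}(T)=\mathbb E\big[R^\star-R(\hat a)\big].$$
Recommending a uniformly random past display gives $\mathrm{Err}(T)=\mathrm{Regret}(T)/T$.

## 3. Lower Bound for Unknown Position Factors

**Theorem 1.** *There are absolute constants $c,N_0$ with the following property. Let $N\ge N_0$, $K\le N/2$, $d\ge\log^3N$ and $T\ge1$. For every policy there is a $d$-factor instance, with unit revenues, positive attractions and nonnegative factors, on which*
$$\mathrm{Err}(T)\ \ge\ c\,\min\left\{1,\ \frac{\min\{d,\sqrt N\}}{\log^{5/2}N}\sqrt{\frac KT}\right\}.$$
*Consequently, the minimax regret is at least $T$ times this quantity.*

**Hard instances.** Let $m=\lfloor\min\{d/2,\sqrt N/70\}\rfloor$. Draw $x_1,\dots,x_N$ independently and uniformly from $\{\pm1\}^m$, and draw an independent uniform injection $z:[K]\to[N]$. For $\varepsilon\le1/2$, set
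$$y_k=x_{z(k)},\qquad \alpha_{ik}=\frac1{2K}\Big(1+\frac\varepsilon m\langle x_i,y_k\rangle\Big).\tag{2}$$
The planted display $a^\star=\{(z(k),k):k\in[K]\}$ is optimal. The instance has $2m\le d$ nonnegative factors, because
$$\alpha_{ik}=\sum_{\nu=1}^m\sum_{\sigma=\pm1}\mathbf 1\{x_{i\nu}=\sigma\}\,\frac{1+\varepsilon\sigma y_{k\nu}}{2Km}.$$

The idea is to plant the match of one position a coordinate at a time. Each coordinate changes an attraction by a relative amount $\varepsilon/m$. A product or position appears at most once in a display, so it receives only $O(T/K)$ informative observations. While $(T/K)(\varepsilon/m)^2$ is small, planting one coordinate should be detectable with advantage only $O(N^{-1/2})$. We can then plant a constant times $\sqrt N$ coordinates unnoticed. The following game describes one coordinate when all the others are revealed.

**The spin game.** Let $s_0,\dots,s_N$ be independent uniform signs, and let $g:[K]\to\{0,\dots,N\}$ be a known injection. Regard each pair $e=(i,k)$ as an edge with endpoints $i$ and $g(k)$, possibly a loop, and put $s_e=s_is_{g(k)}$. A display has at most two edges at any vertex. Offsets $o_e\in[-1/2,1/2]$ and a signal size $\eta$ are known.

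At each of $n$ steps, the learner chooses a full display $a_t$. It observes a uniformly random $e_t\in a_t$ and a sign $b_t$ with mean $o_{e_t}+\eta s_{e_t}$. The learner's private randomness counts as part of its observations. Define
$$\lambda=\frac{n\eta^2}K,\qquad q_t(e)=\frac{\mathbf 1\{e\in a_t\}+K\,\mathbf 1\{e=e_t\}}{8n},\qquad Q_e=\sum_{t=1}^nq_t(e).$$

Call nonnegative edge weights *admissible* if the edges at each vertex have total weight at most one. Let $\hat Q_{uw}$ be the total $Q$-weight of the edges with endpoints $u,w$. With $P=\lceil4\log N\rceil$, put
$$B_j=\sum_{p=1}^P2^{-p}(\hat Q^p)_{0j}$$
if $Q$ is admissible, and $B_j=0$ otherwise. In both cases $\sum_jB_j\le1$.

**Proposition 1 (Adaptive information percolation).** *There is an absolute $c_0>0$ such that the following holds for all large $N$. If $n\ge2K\log N$ and $\lambda\le c_0/\log^5N$, then for every learner and every $j\in[N]$, with probability at least $1-N^{-2}$,*
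$$\big|\mathbb E[s_0s_j\mid\text{observations}]\big|\le\sqrt{B_j}+2N^{-2}.$$

It is essential that $B_j$ depends only on $g$ and the sequence $(a_t,e_t)$. The revealed coordinates may identify the planted product, so a bound that depended on the offsets would not suffice.

## 4. Algorithm Design and Analysis

Let $\ell=\log(2NT)$ and $G=\lceil\log_2(K+1)\rceil+1$.

### 4.1 Identification with Unknown Factors

Label the products so that $r_1\ge\dots\ge r_N$. Write $a^{\le j}$ for the pairs of $a$ whose products lie in $[j]$.

**Sweeps.** Attractive products with low revenue can crowd out observations of the others. To avoid this, a *sweep* of $a$ starts by showing $a$. Whenever product $i$ is bought, it removes all products with index at least $i$ and shows the rest. It ends at the first no-purchase.

**Lemma 1.** *For every $j$, the first outcome of a sweep that is a no-purchase or a product in $[j]$ has the MNL distribution on $a^{\le j}$. A sweep contains at least $x$ purchases with probability at most $(K+1)2^{-x}$.*

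**Block likelihoods.** A *block* is a set $I\times J\subseteq\mathcal E$ with $|I|=|J|=s$ for some $s\ge1$. Given sweeps of displays $a_t$, let $c_t$ be the outcome from Lemma 1 for $j=\max I$. For a matrix $\gamma$ on the block, its likelihood $\mathcal L(\gamma)$ is a product over the samples in which $c_t$ is a no-purchase or lies in the block. Each factor is the MNL probability of $c_t$ under $\gamma$ on the display $a_t\cap(I\times J)$.

Let $\delta=(NT)^{-2}$. Fix sets $\mathcal N_s\subset[0,1]^{s\times s}$ with $\log|\mathcal N_s|\le Cds\ell$ and the following property: every $\beta\in[0,1]^{s\times s}$ of rank at most $d$ has some $\beta^+\in\mathcal N_s$ with $\beta\le\beta^+\le\beta+\delta$ entrywise. Such sets are obtained by rounding the factors of a singular value decomposition, shifting upward and truncating at one.

**Algorithm 1.**

1. For each rate $q\in\{2^{-g}:0\le g<G\}$, repeat the following $n=\lfloor T/(C\ell^2)\rfloor$ times. Draw a uniform full display, retain each pair independently with probability $q$, and sweep the result.
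2. Call $\beta\in[0,1]^{N\times K}$ *plausible* if it has rank at most $d$ and $\mathcal L(\gamma)\le \exp(\tau_s)\mathcal L(\beta)$ for every rate, every block of size $s$ and every $\gamma\in\mathcal N_s$. Here $\tau_s=C_1ds\ell$ for a large constant $C_1$.
3. Recommend a display maximizing $\inf_{\beta\text{ plausible}}R(a,\beta)$. If time runs out or nothing is plausible, recommend any display.

The last step is the usual principle of pessimism; see Dong et al. (2025).

**Theorem 2.** *On every $d$-factor instance, Algorithm 1 satisfies $\mathrm{Err}(T)\le C\ell^{7/2}d\sqrt{N/T}$.*

### 4.2 Regret with Known Position Factors

**Theorem 3.** *If the $\theta_k$ are known, there is a policy with $\mathrm{Regret}(T)\le C\ell^{3/2}\sqrt{dNT}$ on every $d$-factor instance.*

This is tight up to logarithms for $2\le d\le\min\{K,N/4\}$ and $T\ge dN$. To see this, take $\theta_1,\dots,\theta_d$ to be the standard basis and the other $\theta_k$ to be zero, and apply Theorem 3 of CDLZ. Taking $d=K$ in Theorem 3 gives $\tilde O(\sqrt{KNT})$ for arbitrary matrices. Combining the three theorems yields the following.

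**Corollary 1.** *Let $N\ge N_0$, $K\le N/2$ and $d\ge\log^3N$, and let the factors be unknown.*

- *(a) If $d\ge\sqrt N$ and $T\ge KN$, the minimax regret is $\tilde\Theta(\sqrt{KNT})$.*
- *(b) If $N=O(K)$, the minimax identification error is $\tilde\Theta\big(\min\{1,\min\{d,\sqrt K\}\sqrt{N/T}\}\big)$.*
- *(c) If $N=O(K)$, $d\le\sqrt N$ and $T\ge d^2N$, the minimax regret exceeds that for known position factors by a factor $\tilde\Omega(\sqrt d)$.*

## 5. Conclusion

When the catalog and the page have comparable size, the statistical cost of $d$ unknown position profiles is quadratic in $d$ until it reaches that of the general model. The cost is linear when the profiles are known.

Several questions remain. For $d\ll\sqrt N$, we do not prove a matching upper bound on cumulative regret, and we do not settle the rank-one regret question of CDLZ. For $N\gg K$, our identification bounds differ. The separation in Corollary 1(c) is asymptotic because of the logarithmic factors, and the policies of Section 4 are not computationally efficient.

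---

# Supplementary Materials

## EC.1 Technical Lemmas

**Lemma EC.1 (Eldan et al. 2022, Theorem 1).** *Let $\mu(s)\propto\exp(s^\top Js/2)$ on a hypercube, with $J$ symmetric and $\|J\|\le1/4$. If $s^u$ denotes $s$ with spin $u$ flipped, then*
$$\mathrm{Var}_\mu f\le\tfrac12\sum_u\mathbb E_\mu\big(f(s)-f(s^u)\big)^2.$$

The cited theorem states that $(1-\|J'\|)\mathrm{Var}f\le\sum_u\mathbb E\,\mathrm{Var}(f\mid s_{-u})$ for $0\preceq J'\prec I$. Take $J'=J+I/4$, which defines the same measure.

**Lemma EC.2 (Tropp 2011).** *Let $M_t$ be a symmetric $D\times D$ matrix martingale starting at zero. Suppose its increments have norm at most $b$ and its predictable quadratic variation has norm at most $\sigma^2$. Then*
$$\mathbb P\big(\max_t\|M_t\|\ge x\big)\le2D\exp\Big(-\frac{x^2/2}{\sigma^2+bx/3}\Big).$$

**Lemma EC.3 (Bercu and Touati 2008).** *Let $M_t=\sum_{t'\le t}X_{t'}$ be a square-integrable martingale, and let $\Gamma=\sum_{t\le n}(X_t^2+\mathbb E_{t-1}X_t^2)$. For all $\gamma,L>0$,*
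$$\mathbb P\big(\max_{t\le n}|M_t|>L/\gamma+\gamma\Gamma/2\big)\le2\exp(-L).$$

This is the maximal inequality for their exponential supermartingale.

**Lemma EC.4 (Median of means; Lugosi and Mendelson 2019).** *From $n\ge C\log(1/\delta)$ i.i.d. samples with variance at most $\sigma^2$, one can estimate the mean within $C\sigma\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.*

## EC.2 Proofs Omitted in Section 3

### EC.2.1 Proof of Theorem 1

Let $\lambda_0=c_0/\log^5N$, and use the instances (2) with
$$n=\max\{20T,\lceil2K\log N\rceil\},\qquad \varepsilon=\min\{1/2,\ m\sqrt{\lambda_0K/n}\}.$$
For large $N$ we have $m\ge(\log^3N)/3$. Hence $\varepsilon$ is bounded below by a constant when $n=\lceil2K\log N\rceil$. In all cases, $\varepsilon$ is at least a constant times the minimum in the theorem. We show that the error, averaged over instances, is at least $\varepsilon/32$.

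**Step I: simulating customers by coins.** Consider an $n$-step game in which the learner chooses a full display, and then observes a uniformly random pair $e$ of it and a sign equal to $+1$ with probability $K\alpha_e$.

The learner can simulate a customer by a Bernoulli race (Dughmi et al. 2017). It completes the policy's display to a full one and repeats the following trial until an outcome is reported.

- With probability $1/2$, report a no-purchase.
- Otherwise take one step. If the sign is $+1$ and $e$ belongs to the policy's display, report a purchase of $e$.

A trial reports a no-purchase with probability $1/2$ and a purchase of $e$ with probability $\alpha_e/2$. The outcome therefore has the MNL distribution. A customer uses at most one step in expectation, so the $T$ customers need more than $n$ steps with probability at most $1/20$. Spare steps are played arbitrarily. Thus the learner outputs a display $\tilde a$ that equals $\hat a$ except with probability $1/20$.

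**Step II: planting one coordinate at a time.** Fix $k$ and condition on $z(l)$ for all $l\ne k$. Then $z(k)$ is uniform on the set $\mathcal J$ of remaining products, and $|\mathcal J|\ge N/2$.

For $j\in\mathcal J$ and $0\le\nu\le m$, let $\mathbb P_{j,\nu}$ be the law of the instance and the game when $y_k$ copies the first $\nu$ coordinates of $x_j$ and has fresh uniform signs elsewhere. Then $\mathbb P_{j,m}$ is the true law given $z(k)=j$, while $\mathbb P_{j,0}=\mathbb P_0$ does not depend on $j$.

Under $\mathbb P_{j,\nu-1}$, condition on all coordinates other than $\nu$ of all the vectors. What remains is the spin game with
$$s_i=x_{i\nu},\quad s_0=y_{k\nu},\quad g(k)=0,\quad g(l)=z(l)\ \ (l\neq k),\quad \eta=\varepsilon/m.$$
Its offsets are at most $\varepsilon\le1/2$ in absolute value, and $\lambda\le\lambda_0$. The map $g$ is the same for all $j$ and $\nu$. So $B_1,\dots,B_N$ are the same functions of the observations under all these laws.

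Let $\mathcal A_j=\{B_j\le40/N,\ (j,k)\notin\tilde a\}$. The density of $\mathbb P_{j,\nu}$ with respect to $\mathbb P_{j,\nu-1}$ is $1+s_0s_j$. By Proposition 1,
$$\mathbb P_{j,\nu}(\mathcal A_j)-\mathbb P_{j,\nu-1}(\mathcal A_j)=\mathbb E_{j,\nu-1}[\mathbf 1_{\mathcal A_j}s_0s_j]\ge-\sqrt{40/N}-3N^{-2}\ge-7/\sqrt N.$$
Summing over $\nu\le m\le\sqrt N/70$ gives $\mathbb P_{j,m}(\mathcal A_j^c)\le\mathbb P_0(\mathcal A_j^c)+1/10$.

Since $\sum_jB_j\le1$, at most $N/40+1$ of the events $\mathcal A_j$ fail simultaneously. Averaging over $j\in\mathcal J$ yields
$$\mathbb P\big((z(k),k)\in\tilde a\big)\le\tfrac1{20}+\tfrac2N+\tfrac1{10}\le\tfrac15.$$
Together with Step I, this gives $\mathbb E|\hat a\cap a^\star|\le K/4$.

**Step III: converting to revenue.** By Hoeffding's inequality, $\langle x_i,y_k\rangle\le m/2$ for all pairs outside $a^\star$, except with probability $N^2\exp(-m/8)\le1/4$. On this event, each position that does not receive its planted product loses attraction at least $\varepsilon/(4K)$. Since $R=V/(1+V)$ and $V\le3/4$,
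$$R^\star-R(\hat a)\ge\frac{V(a^\star)-V(\hat a)}4\ge\frac\varepsilon{16}\Big(1-\frac{|\hat a\cap a^\star|}K\Big).$$
The expected loss is therefore at least $(\varepsilon/16)(3/4-1/4)=\varepsilon/32$. ∎

### EC.2.2 A Bound on Posterior Cumulants

For a spin measure $\mu$, let $\langle\cdot\rangle_h$ denote expectation after tilting by $\exp(\sum_eh_es_e)$. For $E=(e_1,\dots,e_p)\in\mathcal E^p$, put
$$\kappa^p(f)(E)=\partial_{h_{e_1}}\cdots\partial_{h_{e_p}}\langle f\rangle_h\big|_{h=0}.$$
This is the joint cumulant of $f,s_{e_1},\dots,s_{e_p}$. It is linear in $f$ and symmetric in $E$. If $|f|\le1$, the moment–cumulant formula gives
$$|\kappa^p(f)(E)|\le\sum_{\text{partitions }\pi\text{ of }[p+1]}(|\pi|-1)!\le(p+1)^p.\tag{3}$$
For an array $F$ on $\mathcal E^p$, write $Q^E=\prod_iQ_{e_i}$ and $\|F\|_Q^2=\sum_EQ^EF(E)^2$.

**Lemma EC.5.** *Let $\mu$ be as in Lemma EC.1, let $Q$ be admissible, and let $p\ge1$. Then*
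$$\|\kappa^p(f)\|_Q\le4^pp!\sqrt{\mathrm{Var}_\mu f}.$$
*Moreover, for every display $a$ and real numbers $c_e$,*
$$\Big\|\sum_{e\in a}c_e\kappa^p(s_e)\Big\|_Q\le3\cdot4^pp!\,\|c\|_2.\tag{4}$$

*Proof.* Let $X_e=\sqrt{Q_e}s_e$ and $Y=X+2Z$, where $Z$ is an independent standard Gaussian vector. We first show that every polynomial $\Psi$ satisfies
$$\mathrm{Var}\,\Psi(Y)\le16\,\mathbb E|\nabla\Psi(Y)|^2.\tag{5}$$

The expected variance given $s$ is at most $4\mathbb E|\nabla\Psi(Y)|^2$, by the Gaussian Poincaré inequality. Let $\psi(x)=\mathbb E\Psi(x+2Z)$. Flipping spin $u$ moves $X$ by a vector of length at most $2$, supported on the edges at $u$. A shift of length at most $2$ changes the law of $2Z$ by a density with second moment at most $\exp(1)$. Applying Cauchy–Schwarz along the segment from $X(s)$ to $X(s^u)$ gives
$$\big(\psi(X(s^u))-\psi(X(s))\big)^2\le11\sum_{e\ni u}\mathbb E_Z\big(\partial_e\Psi(X(s)+2Z)\big)^2.$$
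Each edge has at most two endpoints, so Lemma EC.1 yields $\mathrm{Var}\,\psi(X)\le11\,\mathbb E|\nabla\Psi(Y)|^2$. Adding the two contributions proves (5).

Next define the polynomials
$$A_E(y)=\partial_{h_{e_1}}\cdots\partial_{h_{e_p}}\frac{\exp(h\cdot y)}{\mathbb E\exp(h\cdot Y)}\Big|_{h=0}.$$
For $p\ge1$ they satisfy $\mathbb EA_E(Y)=0$ and $\mathbb E[fA_E(Y)]=\sqrt{Q^E}\,\kappa^p(f)(E)$.

For a symmetric array $c$, put $\Psi_c=\sum_Ec(E)A_E$. Then $\partial_e\Psi_c=p\,\Psi_{c(\cdot,e)}$. Applying (5) $p$ times gives $\mathbb E\Psi_c(Y)^2\le16^p(p!)^2\|c\|_2^2$. Now choose $c(E)=\sqrt{Q^E}\kappa^p(f)(E)$. Then $\|c\|_2^2=\mathrm{Cov}(f,\Psi_c(Y))$, and Cauchy–Schwarz proves the first claim.

Finally, a display has at most two edges at each vertex, so Lemma EC.1 gives $\mathrm{Var}(\sum_{e\in a}c_es_e)\le8\|c\|_2^2$. This proves (4). ∎

### EC.2.3 Proof of Proposition 1

We take $c_0$ small and $N$ large. In particular, $\eta\le\sqrt\lambda\le1/9$.

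**Step I: good events.** Up to a factor independent of $s$, the likelihood of step $t$ is $1+\zeta_ts_{e_t}$, where
$$\zeta_t=\frac{b_t\eta}{1+b_to_{e_t}},\qquad|\zeta_t|\le2\eta.$$
The posterior after $t$ steps is therefore $\mu_t(s)\propto\exp(s^\top J_ts/2)$, with
$$J_t=\sum_{t'\le t}\operatorname{artanh}(\zeta_{t'})H_{e_{t'}}.$$
Here $H_e$ is the adjacency matrix of the single edge $e$, and $H_e=0$ for a loop.

Condition on $s$. Given also the past and $e_t$, the mean of $\zeta_t$ is $\eta^2s_{e_t}/(1-o_{e_t}^2)$. We have $|\operatorname{artanh}\zeta_t-\zeta_t|\le8\eta^3\le\eta^2$. Thus $\operatorname{artanh}\zeta_t$ has mean at most $3\eta^2$ in absolute value, and it is bounded by $3\eta$.

Averaging over $e_t\in a_t$ shows that the total drift of $J_t$ has norm at most $6\lambda\le1/8$. The martingale part has increments of norm at most $4\eta$ and predictable variation at most $18\lambda$. By Lemma EC.2, $\max_t\|J_t\|\le1/4$ except with probability $N^{-3}$.

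At each step, $e_t$ touches a given vertex with conditional probability at most $2/K$. By the Chernoff bound, it does so more than $6n/K$ times with probability at most $\exp(-2n/K)\le N^{-4}$. Otherwise the $Q$-weight at that vertex is at most $(2n+6n)/(8n)=1$. So $Q$ is admissible except with probability $2N^{-3}$.

All norm estimates below are pathwise on these two events, with $Q$ equal to its final value. Note that $\sum_eQ_e=K/4$.

**Step II: evolution of the cumulants.** Let $f=s_0s_j$, and let $F_t^p=\kappa^p(f)$ under $\mu_t$. Our goal is to bound the scalar $F_n^0$. From now on, $\mathbb E_{t-1}$ conditions only on past observations.

Write $e=e_t$ and $\xi=\zeta_t/(1+\zeta_t\langle s_e\rangle_{t-1})$, so that $|\xi|\le3\eta$. The conditional probability of the sign $b_t=b$, multiplied by the corresponding value of $\xi$, equals $b\eta/2$. Hence $\mathbb E_{t-1}[\xi\mid e]=0$.

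The Bayes update commutes with tilting, so
$$\langle f\rangle_{t,h}-\langle f\rangle_{t-1,h}=\partial_{h_e}\langle f\rangle_{t-1,h}\cdot\frac{\xi}{1+\xi(\langle s_e\rangle_{t-1,h}-\langle s_e\rangle_{t-1})}.$$
Differentiating at $h=0$ gives
$$\Delta_t(E):=F_t^p(E)-F_{t-1}^p(E)=\sum_{I\subseteq[p]}F_{t-1}^{|I|+1}(E_I,e)\,W_e^{p-|I|}(E_{I^c}).\tag{6}$$
Here $W_e^0=\xi$, and for $r\ge1$,
$$W_e^r(E)=\sum_{l=1}^r(-1)^l\xi^{l+1}\sum_{(I_1,\dots,I_l)}\ \prod_{i=1}^l\kappa^{|I_i|}(s_e)(E_{I_i}).$$
The inner sum runs over ordered partitions of $[r]$ into nonempty sets, and the cumulants are taken under $\mu_{t-1}$.

We use the following observation. Suppose vectors $\phi_e$ satisfy $\|\sum_ec_e\phi_e\|\le M\|c\|_2$ for all scalars $c_e$. Then $\|\phi_e\|\le M$. Working coordinatewise also gives $\|\sum_e\psi_e\otimes\phi_e\|\le M(\sum_e\|\psi_e\|^2)^{1/2}$ for any vectors $\psi_e$.

Apply this observation and (4) to each factor in $W_e^r$. There are $r!/\prod_i|I_i|!$ ordered partitions with given part sizes, and $\binom{r-1}{l-1}$ choices of sizes. The resulting constant is
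$$4^rr!\sum_{l=1}^r\binom{r-1}{l-1}3^l(3\eta)^{l+1}=27\eta^2(1+9\eta)^{r-1}4^rr!\le14\eta^28^rr!.$$
Consequently, for $r\ge1$ and any arrays $\psi_e$,
$$\Big\|\sum_{e\in a_t}\psi_e\otimes\mathbb E_{t-1}[W_e^r\mid e]\Big\|_Q\le14\eta^28^rr!\Big(\sum_{e\in a_t}\|\psi_e\|_Q^2\Big)^{1/2}.\tag{7}$$
The same computation for a single edge shows, for every $r\ge0$ and either value of the sign, that
$$\|W_e^r\|_Q\le3\eta\,8^rr!.\tag{8}$$

**Step III: drift and quadratic variation.** Define
$$\sigma_p^2=\sum_{t=1}^n\sum_eq_t(e)\,\|F_{t-1}^p(\cdot,e)\|_Q^2,\qquad S_p=\sum_{i=0}^p(8P)^{p-i}\sigma_{i+1}.$$
Fix $p<P$ and let $D_t=\mathbb E_{t-1}\Delta_t$. The term $I=[p]$ in (6) has conditional mean zero. For the other terms, use (7) and the inequality $\binom pi8^{p-i}(p-i)!\le(8P)^{p-i}$:
$$\|D_t\|_Q\le\frac{14\eta^2}K\sum_{i<p}(8P)^{p-i}\Big(\sum_{e\in a_t}\|F_{t-1}^{i+1}(\cdot,e)\|_Q^2\Big)^{1/2}.$$
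Since $\mathbf 1\{e\in a_t\}\le8nq_t(e)$, Cauchy–Schwarz over $t$ gives
$$\sum_t\|D_t\|_Q\le40\lambda S_p.\tag{9}$$

Both $\mathbf 1\{e=e_t\}$ and $\mathbf 1\{e\in a_t\}/K$ are at most $(8n/K)q_t(e)$. By (6), (8) and Minkowski's inequality, each of the sums
$$\sum_EQ^E\sum_t\Delta_t(E)^2\qquad\text{and}\qquad\sum_EQ^E\sum_t\mathbb E_{t-1}\Delta_t(E)^2$$
is at most $72\lambda S_p^2$.

Let $\Gamma(E)$ be the quantity in Lemma EC.3 for the martingale differences $\Delta_t(E)-D_t(E)$. Then $\Gamma(E)\le2\sum_t(\Delta_t(E)^2+\mathbb E_{t-1}\Delta_t(E)^2)$, and hence
$$\|\sqrt\Gamma\|_Q\le17\sqrt\lambda\,S_p.\tag{10}$$

**Step IV: entrywise concentration.** Put $L=3P\log N$. Apply Lemma EC.3 to every sequence $E$ of length less than $P$ and every power of two $\gamma\in[N^{-P},N^{P+1}]$. There are at most $N^{2P+1}$ choices, so all the bounds hold except with probability $N^{-3}$. On this event,
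$$\max_t|F_t^p(E)|\le|F_0^p(E)|+\sum_t|D_t(E)|+2\sqrt{L\Gamma(E)}+2\sqrt L\,N^{-P}.$$
Indeed, if $\Gamma(E)\le N^{2P}$, choose $\gamma$ between $\sqrt{L/(\Gamma(E)+N^{-2P})}$ and twice that value. Otherwise the inequality follows from (3).

The union bound is over individual entries, so we may now weight them by the random $Q$. Let $\bar\sigma_p=\|\max_t|F_t^p|\|_Q$. By (9), (10) and $\sum_EQ^E\le N^p$,
$$\bar\sigma_p\le\|F_0^p\|_Q+74\sqrt{L\lambda}\,S_p+N^{-2}\qquad(0\le p<P).\tag{11}$$
Also $\sigma_p\le\bar\sigma_p$ for $p\ge1$, because $\sum_tq_t=Q$.

**Step V: the two ends of the hierarchy.** Put $\Lambda=16P^{3/2}$. We first bound the initial values.

Under the uniform prior, $F_0^p(E)$ vanishes unless the multigraph formed by $\{0,j\},e_1,\dots,e_p$ is connected and has even degrees. Connectivity is necessary by independence. Even degrees are necessary by invariance under flipping a spin.

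Such a multigraph has an Euler circuit, so $e_1,\dots,e_p$ can be reordered into a walk from $0$ to $j$. The total weight $Q^E$ of these sequences is at most $p!(\hat Q^p)_{0j}$. Using (3), we get $F_0^0=0$ and
$$\|F_0^p\|_Q^2\le(p+1)^{2p}p!\,2^pB_j\le\Lambda^{2p}B_j\qquad(1\le p<P).\tag{12}$$

We next bound the top level. For each $e$, the weights $(Q+\mathbf 1_e)/2$ are admissible. Lemma EC.5 applied to these weights gives $\|F_t^P(\cdot,e)\|_Q^2\le2^P(4P)^{2P}$. Therefore
$$\sigma_P\le\sqrt N(6P)^P\le N^{-2}\Lambda^P.\tag{13}$$

**Step VI: closing the recursion.** Let $\chi=\max_{1\le p\le P}\sigma_p/\Lambda^p$. Since $\Lambda\ge16P$, we have $S_p\le2\chi\Lambda^{p+1}$. Since $L\Lambda^2=O(\log^5N)$, we can choose $c_0$ so that $148\sqrt{L\lambda}\,\Lambda\le1/2$.

Equations (11)–(13) then give $\chi\le\sqrt{B_j}+\chi/2+N^{-2}$, so $\chi\le2\sqrt{B_j}+2N^{-2}$. Finally, (11) at $p=0$ gives
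$$|F_n^0|\le\chi/2+N^{-2}\le\sqrt{B_j}+2N^{-2}.$$
The total failure probability is at most $4N^{-3}\le N^{-2}$. ∎

## EC.3 Proofs Omitted in Section 4

### EC.3.1 Proof of Lemma 1

Until the stated outcome occurs, all of $a^{\le j}$ remains on display. An MNL choice conditioned on lying in this set or being a no-purchase is an MNL choice from this set. This proves the first claim.

For the second, let $\Phi(a)$ be the expectation of $2$ raised to the number of purchases. By induction on $|a|$,
$$\Phi(a)\le\frac{1+2\sum_{(i,k)\in a}\alpha_{ik}\big(1+V(a^{\le i-1})\big)}{1+V(a)}\le1+V(a)\le K+1.$$
Markov's inequality completes the proof. ∎

### EC.3.2 Proof of Theorem 2

By Lemma 1, the sweeps finish within $T$ rounds except with probability $1/T$. We analyze them as if they were never cut short. We may assume $n\ge1$ and $2\tau_K/n<1/72$, since otherwise the claimed bound exceeds one. Put $V_j=\max_aV(a^{\le j})$.

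**Step I: likelihood bounds.** Fix a rate, a block of size $s$ and $\gamma\in\mathcal N_s$. The $n$ samples are i.i.d. Define $H(\gamma)$ as one minus the expected square root of the likelihood ratio of $\gamma$ to $\alpha$ for a single sample. Then
$$\mathbb E\frac{\mathcal L(\gamma)}{\mathcal L(\alpha)}\le1,\qquad \mathbb E\sqrt{\frac{\mathcal L(\gamma)}{\mathcal L(\alpha)}}\le\exp(-nH(\gamma)).$$
There are at most $N^{2s}G|\mathcal N_s|$ choices of size $s$. For large $C_1$, Markov's inequality and a union bound show that the following hold except with probability $1/T$:

- The true matrix $\alpha$ is plausible.
- For all choices, $\sqrt{\mathcal L(\gamma)/\mathcal L(\alpha)}\le\exp(\tau_s-nH(\gamma))$.

Rounding upward to the net reduces a likelihood by a factor of at most $(1+K\delta)^n\le\exp(1)$. A plausible $\beta$ therefore satisfies, on each block,
$$\mathcal L(\beta^+)\ge\exp(-1-\tau_s)\mathcal L(\alpha^+)\ge\exp(-2-\tau_s)\mathcal L(\alpha).$$
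It follows that $H(\beta^+)\le2\tau_s/n$.

**Step II: error on a block.** Let $j=\max I$, and choose the rate with $1/2<q(1+V_j)\le1$. For a random display $a$ at this rate, put
$$W=V(a^{\le j}),\qquad X=\sum_{e\in a\cap(I\times J)}x_e,\qquad x_e=(\sqrt{\alpha_e}-\sqrt{\gamma_e})^2.$$

Let $u=(1,(\sqrt{\alpha_e}))$ and $u'=(1,(\sqrt{\gamma_e}))$, where $e$ ranges over $a\cap(I\times J)$. The sample enters the likelihood with probability $|u|^2/(1+W)$. Given that it does, the expected square root of the ratio is the cosine of the angle $\varphi$ between $u$ and $u'$.

Lagrange's identity gives $\sin^2\varphi\ge X/(|u|^2|u'|^2)$. Also $|u'|^2\le2(1+W+X)$ and $1-\cos\varphi\ge\frac12\sin^2\varphi$. Hence
$$H(\gamma)\ge\mathbb E\,\frac X{4(1+W)(1+W+X)}.$$

Let $\bar x=\mathbb EX=(q/N)\sum_{e\in I\times J}x_e$. Given $e\in a$, the mean of $W$ is at most $1+qV_j\le2$, and the mean of $X$ is at most $1+2\bar x$. The function $1/((1+W)(1+W+X))$ is convex and decreasing. Expanding the numerator $X$ and applying Jensen's inequality given each event $e\in a$, we obtain
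$$H(\gamma)\ge\frac{\bar x}{24(2+\bar x)}.$$

For $\gamma=\beta^+$, Step I forces $\bar x<1$, and then $\bar x\le144\tau_s/n$. Undoing the rounding shows that every plausible $\beta$ satisfies
$$\sum_{e\in I\times J}(\sqrt{\alpha_e}-\sqrt{\beta_e})^2\le\rho\,s(1+V_{\max I}),\qquad\rho=CdN\ell/n.\tag{14}$$

**Step III: error on a display.** Fix a plausible $\beta$ and an index $j$. Let $D=\beta-\alpha$ and $M=\max_a\sum_{e\in a^{\le j}}|D_e|$.

Apply linear programming duality for bipartite matching to the weights $\alpha+|D|$ on $[j]\times[K]$. This gives nonnegative numbers $y_i,y_k'$, with total at most $Z:=V_j+M$, such that $y_i+y_k'\ge\max\{\alpha_{ik},\beta_{ik}\}$.

Take a display attaining $M$ and remove its pairs in stages. When $s$ pairs remain, remove $\lceil s/2\rceil$ of them with $y_i+y_k'\le2Z/s$; these exist by Markov's inequality. On the block that they span, both matrices have entries at most $4Z/s$. By (14), the squared Frobenius norm of $D$ on this block is at most $16\rho Z(1+V_j)$.

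The sum of the absolute diagonal entries of a matrix is at most its nuclear norm, and $D$ has rank at most $2d$. So each stage contributes at most $\sqrt{32d\rho}\,(1+V_j+M)$ to $M$. There are at most $G$ stages.

Put $\varepsilon_0=G\sqrt{32d\rho}$. We may assume $\varepsilon_0\le1/2$, since otherwise the theorem is trivial. We conclude that
$$M\le2\varepsilon_0(1+V_j).\tag{15}$$

**Step IV: revenue loss.** Choose an optimal display $a^\star$ whose products all have $r_i\ge R^\star$. This is possible because removing products with $r_i<R^\star$ from an optimal display does not reduce its revenue. Since $R^\star\ge r_iV_i/(1+V_i)$, these products satisfy
$$0\le r_i-R^\star\le\frac1{1+V_i}.$$

Divide them into at most $G$ groups according to $2^g\le1+V_i<2^{g+1}$. By (1) and (15), each group contributes at most $4\varepsilon_0$ to $|R(a^\star,\beta)-R^\star|$. Since $\alpha$ is plausible,
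$$R(\hat a)\ge\inf_{\beta\text{ plausible}}R(a^\star,\beta)\ge R^\star-4G\varepsilon_0.$$
Finally, $4G\varepsilon_0\le C\ell^{7/2}d\sqrt{N/T}$, and the failure events contribute at most $2/T$. ∎

### EC.3.3 Proof of Theorem 3

An *epoch* repeats a display $a$ until a no-purchase occurs. Its mean length is $1+V(a)$. The number $Y_e$ of purchases of $e\in a$ is geometric, with $\mathbb EY_e=\alpha_e$ and $\mathbb EY_e^2=\alpha_e+2\alpha_e^2\le3\alpha_e$.

Let $\phi_{ik}\in\mathbb R^{dN}$ contain $\theta_k$ in block $i$ and zeros elsewhere. Then $\alpha_e$ is a linear function of $\phi_e$.

**Step I: an estimation routine.** The inputs are a set of displays, an accuracy $\varepsilon\le1/2$, and positive bounds $\bar\alpha_e\in[\alpha_e,1]$. Put $U(a)=1+\sum_{e\in a}\bar\alpha_e$, and group the displays according to $2^g\le U(a)<2^{g+1}$.

For each nonempty group, choose a distribution on its displays that maximizes the determinant of
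$$A=\mathbb E_a\sum_{e\in a}\phi_e\phi_e^\top/\bar\alpha_e,$$
taken on the span of the features occurring in the group. Write $\omega_e=\phi_e^\top A^{-1}\phi_e$. First-order optimality gives $\sum_{e\in a}\omega_e/\bar\alpha_e\le dN$ for every display in the group.

Run $n_g=\lceil CdN\ell/(2^g\varepsilon^2)\rceil$ epochs with independent displays from this distribution. For every $e$ occurring in the group, each epoch provides the unbiased estimate
$$\phi_e^\top A^{-1}\sum_{f\in a}\phi_fY_f/\bar\alpha_f$$
of $\alpha_e$. Since $A$ is block diagonal and a display uses each product at most once, at most one summand is nonzero. The second moment is therefore at most $3\omega_e$.

Lemma EC.4 gives estimates $\hat\alpha_e\in[0,1]$ with errors at most $w_e=C\sqrt{\omega_e\ell/n_g}$, each failing with probability at most $(2NT)^{-5}$. By Cauchy–Schwarz, and with the constant in $n_g$ large enough,
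$$\sum_{e\in a}w_e\le\varepsilon U(a)\tag{16}$$
for every display in the group. Over all groups, a call takes at most $CdN\ell^2/\varepsilon^2$ rounds in expectation.

At most $T$ calls begin within the horizon, so the probability of any failure is at most $1/T$. Below we count the regret of a call only when all earlier calls have succeeded.

**Step II: calibrating the bounds.** Start from $\bar\alpha\equiv1$ and call the routine $G$ times on all displays, with $\varepsilon=1/8$. After each call, replace $\bar\alpha_e$ by the minimum of its old value and the values $\hat\alpha_e+w_e+1/K$ from the groups containing $e$.

By (16), each call changes $U(a)$ to at most $2+V(a)+U(a)/4$. After $G$ calls, $U(a)\le4(1+V(a))$ for every display. This step costs regret at most $\min\{T,CdN\ell^3\}$.

**Step III: elimination.** Keep $\bar\alpha$ fixed. For $\varepsilon=1/2,1/4,\dots$, call the routine on the surviving displays. Estimate the revenue of each display by plugging in the estimates from its own group. By (1) and (16), the error is at most $4\varepsilon$.

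Discard the displays whose estimates are more than $8\varepsilon$ below the largest. An optimal display always survives, and every display used at accuracy $\varepsilon$ has revenue gap at most $32\varepsilon$. That call therefore costs expected regret at most $CdN\ell^2/\varepsilon$.

Sum this bound over $\varepsilon\ge\varepsilon_\star:=\ell\sqrt{dN/T}$, and bound the remaining regret by $32T\varepsilon_\star$. The total is $O(\ell\sqrt{dNT})$. Adding the cost of Step II, which is $O(\ell^{3/2}\sqrt{dNT})$, completes the proof. ∎
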